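\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Popt}{P_{\rm opt}}

\begin{document}

\title{On the Average-Case Hardness of Quantum Decoding at Low Noise:\\
A Quasi-Polynomial Equivalence with One-Way Functions in NC}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the assumption under which some stabilizer codes are hard to decode on the errors that a depolarizing channel typically produces. The noise rate is $n^{-\alpha}$, where $n$ is the code length and $\alpha\in(0,1)$ is any fixed rational, and hardness is measured against classical circuits of quasi-polynomial size. First, any one-way function in NC is shown to give CSS codes with one logical qubit on which the optimal decoder fails with probability $2^{-n^{\Omega(1)}}$, while every such circuit succeeds with probability at most $1/2+n^{-\omega(1)}$. Conversely, a constant gap between these circuits and the optimal decoder, on any family of stabilizer codes, gives a one-way function in NC. In particular, there is an explicit family of codes whose typical errors are at least as hard to decode as products of two random primes are to factor, up to quasi-polynomial overhead.
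\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The NP-hardness of decoding linear codes, proved by Berlekamp, McEliece and van Tilborg \cite{BMT78}, motivated McEliece to build a cryptosystem from codes \cite{McE78}. The quantum theory has followed a similar course. Hsieh and Le Gall \cite{HG11} showed that decoding stabilizer codes is NP-hard. Kuo and Lu \cite{KL13} proved this over the depolarizing channel for quantum minimum-error-probability decoding (QMEPD), which asks for a most likely error coset, and offered the result as support for cryptography protected by depolarizing noise. Iyer and Poulin \cite{IP15} then obtained \#P-hardness for Pauli channels, and hardness is now known even for topological codes \cite{FM23,WT26,GWK26}.

These theorems concern the worst syndrome. The syndromes in the reductions may be exponentially unlikely, so the theorems allow an efficient decoder that is almost as reliable as the optimal one. Cryptography and error correction both depend on a different question: \emph{is decoding hard when the error is drawn from the channel?}

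Recent work answers this question under assumptions that are themselves about decoding. Poremba, Quek and Shor \cite{PQS24} introduced a quantum analogue of learning parity with noise (LPN) \cite{BFKL93}. Khesin \emph{et al.} \cite{KLPRV25} reduced LPN to decoding random stabilizer codes, even with one logical qubit. Lu \emph{et al.} \cite{LPQR26} went in the opposite direction and built one-way functions and encryption from the hardness of decoding such codes. LPN in turn has been based on decoding problems for worst-case codes \cite{BLVW19,AGNTV26}. General one-way functions are known to make error correction hard when the noise distribution may be designed for that purpose \cite{Yas15}. We know of no such result in the literature for a memoryless channel.

In this paper, we give one, together with its converse. Fix a noise rate $\veps=n^{-\alpha}$ with rational $0<\alpha<1$, and measure hardness against classical circuits of quasi-polynomial size. Theorem~\ref{thm:main} states that some family of stabilizer codes has a constant gap between optimal and efficient decoding \emph{if and only if} one-way functions exist in NC. When they exist, there are $[[n,1,n^{\Omega(1)}]]$ codes on which QMEPD fails with probability $2^{-n^{\Omega(1)}}$, while no such circuit predicts the logical bit flip noticeably better than a coin. The codes are fixed, and the decoder may preprocess them without limit. Thus, in this setting, decoding is a complete source of one-wayness, in the spirit of Levin's universal function \cite{Lev87}. The codes are specially constructed, and we make no claim about random codes or about hardness at a constant noise rate.

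The difficulty is that a syndrome is a linear function of independent errors, whereas a one-way function is nonlinear and may read each input many times. We first make the noise deliver, on rare and recognizable occasions, exactly one sample of a small nonlinear distribution. Many such samples then vote on the value of each input, and a rank threshold erases those that hold the losing value. Finally, secret sharing selects one successful vote for each input.

Several tools come from cryptography. Lemma~\ref{lem:pair} is an additive randomized encoding in the sense of Halevi \emph{et al.} \cite{HIKR23}. Such encodings with statistical security are due to Bitansky \emph{et al.} \cite{BEGI25}, and we use their idea of repairing a leaky encoding by secret sharing. Their model has a prescribed set of parties, each sending exactly one message, which memoryless noise does not provide. We also use additive sharing against leakage \cite{ISW03}, Blom's pairwise keys \cite{Blo84}, Shamir's threshold scheme \cite{Sha79}, and isolation by minimum weight \cite{MVV87}.

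Section~\ref{sec:prelim} gives the definitions and the cited results. Section~\ref{sec:noise} extracts nonlinear samples from depolarizing noise, and Section~\ref{sec:hide} uses them to hide a bit. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes.

\section{Stabilizer Codes and One-Way Functions}\label{sec:prelim}

We use the binary description of stabilizer codes \cite{CRSS98,Got97}. A Pauli error on $n$ qubits is a vector $e=(x|z)\in\ZZ_2^{2n}$, where $X$, $Y$ and $Z$ on qubit $i$ correspond to $(x_i,z_i)=(1,0)$, $(1,1)$ and $(0,1)$. Let $\La$ be the matrix that exchanges $x$ and $z$. An $[[n,k]]$ code has an $(n-k)\times 2n$ check matrix $H$ of full row rank with $H\La H^T=O$. Its distance is the least number of qubits touched by a vector outside $\Row(H)$ with syndrome zero. The depolarizing channel of rate $\veps$ acts independently on each qubit and applies each of $X,Y,Z$ with probability $\veps/3$. For fixed $H$ and $\veps$, our problem is
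\\[6pt]
{\bf \textsc{Average-Case QMEPD}}\\[2pt]
\textsc{Input:} The syndrome $s=e\La H^T$ of an error $e$ drawn from the depolarizing channel.\\[1pt]
\textsc{Output:} A vector in $e+\Row(H)$.
\\[6pt]
The largest possible success probability is denoted by $\Popt$. It is attained by choosing a most likely coset for each $s$.

All asymptotics refer to a parameter $\la$, or to $n$ for a family of codes. A function is \emph{quasi-polynomial} if it is at most $2^{(\log\la)^{O(1)}}$ and \emph{negligible} if it is $\la^{-\omega(1)}$. A \emph{small circuit} is a nonuniform family of randomized classical circuits of quasi-polynomial size. Distances between distributions are total variation distances, $\Poi(\mu)$ is the Poisson distribution of mean $\mu$, and $[m]=\{1,\dots,m\}$.

\begin{definition}\label{def:owf}
A \emph{one-way function in NC} is a family $f_\la$ computed by Boolean circuits of size $\poly(\la)$ and depth $\poly(\log\la)$ with the following property. For every quasi-polynomial $q$ and all large $\la$, no circuit of size $q(\la)$ finds a preimage of $f_\la(x)$, for uniform $x$, with probability at least $1/q(\la)$. The family is \emph{explicit} if its circuits can be constructed in polynomial time.
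\end{definition}

Replacing $\la$ by $2^{(\log\la)^{O(1)}}$ and padding the input makes the depth logarithmic and preserves this notion of security. So NC and NC$^1$ give the same assumption.

We use three known results. Their reductions have overhead polynomial in the lengths and inverse advantages involved, so they apply to small circuits.

\emph{Fact A} (Haitner, Reingold and Vadhan \cite{HRV10}, with Applebaum, Ishai and Kushilevitz \cite{AIK06}). A one-way function in NC$^1$ gives a generator $G$ that stretches $\poly(\la)$ bits by one bit, with each output depending on at most four inputs, such that small circuits have negligible advantage in distinguishing its output from uniform. If the function is explicit, so is $G$.

\emph{Fact B} (Yao's XOR lemma \cite{Yao82,GNW11}). Let $b$ be a bit jointly distributed with a string $Y$ of quasi-polynomial length. Suppose that every small circuit predicts $b$ from $Y$ with probability at most $3/4$ for large $\la$. Then, for $\la$ independent copies and every quasi-polynomial $q$, every small circuit predicts $\sum_j b_j$ from $Y_1,\dots,Y_\la$ with probability at most $1/2+1/q(\la)$ for large $\la$.

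\emph{Fact C} (Impagliazzo and Luby \cite{IL89}, with Yao's amplification \cite{Yao82}). Let $g$ be computable in NC, let $x$ be uniform, and let $\delta>0$ be constant. Suppose that for every small circuit $\mathcal A$ and all large $\la$, the pairs $(x,g(x))$ and $(\mathcal A(g(x)),g(x))$ have distance at least $\delta$. Then a one-way function in NC exists. (The construction adds only linear hashing and parallel copies to $g$.)

\section{Nonlinear Samples from Depolarizing Noise}\label{sec:noise}

In this section, we work with classical channels driven by depolarizing noise. They will be turned into codes in Section~\ref{sec:main}.

A \emph{linear channel} on $N$ qubits consists of a $\ZZ_2$-linear map $\Gamma$ and vectors $g_1,\dots,g_N$. On input $y$, it draws a uniform vector $\xi$ of hidden \emph{masks} and a depolarizing error $(x|z)$, and outputs
\begin{equation}\label{eq:linear}
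\Big(\Gamma(y,\xi)+\sum_{i=1}^N x_i g_i,\ \ z\Big).
\end{equation}

It is convenient to have a version that does not mention $\veps$. A \emph{cell} consists of an intensity $\nu$, a finite set of \emph{seeds}, and a vector for each seed. It draws three independent lists of uniform seeds, each of length $\Poi(\nu)$, called its $X$, $Y$ and $Z$ \emph{hits}. A \emph{cell channel} outputs $\Gamma(y,\xi)$ plus the vectors of all $X$ and $Y$ hits of its cells. For each cell it also outputs the \emph{flags}, which are the seeds of the $Y$ and $Z$ hits mixed in random order. Its \emph{size} is the maximum of the vector length, the number of masks, the total number of seeds and the total intensity.

Both classes are closed under the following operation: run several channels with independent noise, on inputs that are linear functions of a common input and common masks.

A channel $W$ \emph{realizes} a channel $W'$ with error $\delta$ if there are two maps, independent of the input, that work within distance $\delta$ for every input. The first turns the output of $W$ into that of $W'$ and may be inefficient. The second, the \emph{simulator}, is a small circuit that turns the output of $W'$ into that of $W$. Errors add when realizations are chained or combined by the operation above.

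\begin{lemma}\label{lem:poisson}
A cell channel of quasi-polynomial size $T$ is realized with error $O(T\veps)$ by a linear channel with the same $\Gamma$ on at most $3T/\veps$ qubits, provided that $1/\veps$ is quasi-polynomial.
\end{lemma}

\begin{proof}
In a cell with intensity $\nu$ and $m$ seeds, assign the vector of each seed to $\lfloor 3\nu/(m\veps)\rfloor$ qubits. The numbers of $X,Y,Z$ errors on one qubit are within distance $O(\veps^2)$ of three independent $\Poi(\veps/3)$ variables. Rounding changes each of at most $3T$ Poisson means by at most $\veps/3$. Both effects sum to $O(T\veps)$. Finally, given how many qubits of each seed have $z_i=1$, their positions are uniform and independent of the first component of \eqref{eq:linear}. So $z$ and the flags can be generated from each other.
\end{proof}

The next lemma lets two summands disclose a secret exactly when their bits agree, without disclosing the bits. We give a proof because we need an encoding of low degree.

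\begin{lemma}\label{lem:pair}
For $p,\ell\ge1$ there are maps $\Phi_1,\Phi_2$, each taking a bit, a \emph{pad} in $\ZZ_2^p$ and $\poly(p,\ell)$ coins to a vector of length $\poly(p,\ell)$. They have degree at most two in all their arguments jointly, and satisfy the following.

(a) Fix $(a,\pi)$ and $(a',\pi')$. Put $\Delta=\pi+\pi'$ if $a=a'$, and $\Delta=\bot$ otherwise. With independent uniform coins, $\Delta$ can be computed from $\Phi_1(a,\pi)+\Phi_2(a',\pi')$, and this sum can be sampled efficiently from $\Delta$, both with error at most $2p\ell2^{-\ell}$.

(b) The value of either map alone determines its bit and its pad.
\end{lemma}

\begin{proof}
We first encode $uv+m+m'$, where the first summand holds the bits $u,m$ and the second holds $v,m'$. The first chooses uniform bits $u_1,\dots,u_\ell$ with sum $u$, and the second chooses uniform bits $e_1,\dots,e_\ell$. For each $(j,b)\in[\ell]\times\ZZ_2$ there is a block of length $\ell$, to which they contribute
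\[
(u_j+b)\,r_{j,b}\qquad\text{and}\qquad (bv+e_j)\,r'_{j,b},
\]
with $r_{j,b},r'_{j,b}$ uniform in $\ZZ_2^\ell$. To one last bit they contribute $m$ and $m'+\sum_j e_j$.

Put $d_j=u_jv+e_j$. These bits are uniform and independent of $u_1,\dots,u_\ell$. Given all $u_j$ and $d_j$, block $(j,b)$ is zero if $b=u_j$ and $d_j=0$, and the other blocks are independent and uniform. The last bit is $uv+m+m'+\sum_jd_j$. So the blocks determine all $d_j$, and hence the encoded value, except with probability $2\ell2^{-\ell}$. Conversely, the blocks depend on $u_j$ only when $d_j=0$. Unless all $d_j$ vanish, these $u_j$ are independent and uniform. Thus the sum can be sampled from the encoded value with error $2^{-\ell}$.

Now let the second summand choose a uniform $\tau\in\ZZ_2^p$. Apply the encoding to each coordinate $i$ with $u=a$, $v=\tau_i$, $m=\pi_i$ and $m'=\pi'_i+a'\tau_i$, and append the bit $a+a'$. This encodes
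\[
\big(a+a',\ \pi+\pi'+(a+a')\tau\big),
\]
which determines $\Delta$ and can be sampled from $\Delta$. For (b), append a block to which the first summand contributes $(a,\pi)$ and the second a uniform vector, and another block with the roles exchanged. In the sum these blocks are uniform and independent of the rest. Every contribution has degree at most two.
\end{proof}

A single cell adds an unpredictable number of samples, and when it adds none it hides nothing. We now combine cells so that the receiver gets either exactly one sample or no information.

\begin{theorem}\label{thm:sample}
Let $u,p\ge1$ and $t\ge2$ be at most $\poly(\log\la)$, and let $P:\ZZ_2^u\to\ZZ_2^p$ have degree at most six. There is $\theta\le2^{-t}$, with $1/\theta$ quasi-polynomial, such that a cell channel of quasi-polynomial size realizes
\[
y\longmapsto
\begin{cases}
y+P(\rho)&\text{with probability }\theta,\\
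\bot&\text{otherwise},
\end{cases}
\]
with error $\theta2^{1-t}$. Here $\rho$ is uniform in $\ZZ_2^u$.
\end{theorem}

\begin{proof}
\emph{Construction.} Write each coordinate of $\rho$ as the sum of $6t+1$ shares. This gives $V=u(6t+1)$ variables. Expand $P$ in them and group the monomials to obtain $P=\sum_IP_I$, where $I$ runs over the $J=\binom V6$ sets of six variables and $P_I$ depends only on $I$. Each variable lies in more than $t$ of these sets.

There is one cell for each $I$, of intensity $\nu=128J$. A \emph{link} consists of two distinct cells and a variable $w$ common to them. One of its cells uses $\Phi_1$ and the other uses $\Phi_2$, with a parameter $\ell$ to be chosen below. Let $\FF$ be the field with $2^{\ell+p}$ elements. A seed of cell $I$ consists of an assignment $\omega\in\ZZ_2^I$, a pad and coins for each link of $I$, and two elements $\tau,\tau'\in\FF$. Write $\tau\tau'=(c,\pi_0)\in\ZZ_2^\ell\times\ZZ_2^p$. The vector of this seed has
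\begin{itemize}
\item the \emph{tag} $(\tau,\tau',c)$ in a block belonging to $I$;
\item $\Phi_1(\omega_w,\pi)$ or $\Phi_2(\omega_w,\pi)$ in the block of each link of $I$, where $\pi$ is the pad for that link;
\item $P_I(\omega)+\pi_0+\sum\pi$ in a common \emph{main block}, where the sum is over the links of $I$.
\end{itemize}
The map $\Gamma$ puts $y$ in the main block.

\emph{Removing the $Y$ hits.} Call a cell empty, single or crowded if it has zero, one or more than one $X$ hit. For two independent seeds, put $s=\tau_1+\tau_2$ and $s'=\tau'_1+\tau'_2$. Then
\[
\tau_1\tau'_1+\tau_2\tau'_2=s\tau'_1+s'\tau_1+ss',
\]
which is uniform given $(s,s')\ne(0,0)$. Hence, for two or more independent seeds,
\begin{equation}\label{eq:bent}
\textstyle\big(\sum\tau,\sum\tau',\sum\tau\tau'\big)
\text{ is within $|\FF|^{-2}$ of uniform.}
\end{equation}
So a sum of two or more tags is itself a tag with probability at most $2^{1-\ell}$. A sum of one or more tags is zero with probability at most $2^{-\ell}$.

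For each cell, the receiver subtracts from the tag block the tags of every subset of the flags. The remainder is the sum of the tags of the $X$ hits and of the flags on which the subset differs from the set of $Y$ hits. If a remainder is zero, the receiver declares the cell empty. Otherwise, if a remainder is a tag, it declares the cell single. Otherwise it declares the cell crowded. The expected number of subsets is $e^{2\nu}$. Thus, except with probability $3Je^{2\nu}2^{-\ell}$, all declarations are correct and the $Y$ hits of all uncrowded cells are identified and can be removed. The simulator can generate the $Y$ and $Z$ hits by itself. So from now on we consider only the $X$ hits.

\emph{Failures erase $y$.} If a cell is crowded, then by \eqref{eq:bent} the sum of its values $\pi_0$ makes the main block uniform and independent of all other blocks, up to error $|\FF|^{-2}$. Suppose that no cell is crowded, but two single cells disagree on a variable. By Lemma~\ref{lem:pair}(a), their link reveals this, and its block can be sampled without its pads. One of these pads then makes the main block uniform and independent of the others.

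\emph{The probability of agreement.} Fix a set of $j$ cells. The probability that they are empty, and that all other cells are single and agree with each other, is at most
\[
e^{-\nu J}(\nu/64)^{J-j}\,2^V=\theta_0(2J)^{-j},
\]
where $\theta_0=e^{-\nu J}(2J)^J2^V$. Equality holds for $j\le t$, because then every variable lies in a single cell. Call the outcomes with $j\le t$ \emph{successful}. Their total probability is
\begin{equation}\label{eq:theta}
\theta=\theta_0\sum_{j\le t}\binom Jj(2J)^{-j}.
\end{equation}
The outcomes with $j>t$ have probability at most $\theta_0\sum_{j>t}2^{-j}\le\theta2^{-t}$, and we count them as errors. Also $e^{-\nu J}\le\theta\le(1+\nu)e^{-\nu}\le2^{-t}$.

\emph{Success reveals $y+P(\rho)$.} Condition on success and on the set $E$ of empty cells. The hits define a uniform assignment to all $V$ shares, and hence a uniform $\rho$. The main block equals $y+P(\rho)+Q$, where $Q$ is the sum of all pads and all values $\pi_0$ of the hits, plus $\sum_{I\in E}P_I$.

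Let $\mathcal D$ consist of the tags, the sum of the two pads on each link between single cells, the pad on each link between a single and an empty cell, and the shares that lie in cells of $E$. By Lemma~\ref{lem:pair}, the blocks other than the main block determine $\mathcal D$ and can be sampled from $\mathcal D$. Moreover, $\mathcal D$ determines $Q$. It contains at most $6t$ shares, so it is independent of $\rho$.

The receiver therefore recognizes success and then obtains $y+P(\rho)$. Given this value, the simulator samples $E$, $\mathcal D$ and the other blocks, and adds $Q$ to form the main block. Given $\bot$, it samples an unsuccessful outcome and replaces the main block by a uniform vector.

Apart from the term $\theta2^{-t}$, the errors total $O(J^2p\ell e^{2\nu}2^{-\ell})$. Since $\theta$ does not depend on $\ell$, some $\ell=\poly(u,p,t)$ makes this less than $\theta2^{-t}$. Seeds and vectors then have length $\poly(\log\la)$, so the channel and the simulator have quasi-polynomial size.
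\end{proof}

\section{Hiding a Bit in the Noise}\label{sec:hide}

In this section, we assume a one-way function in NC. We build a cell channel whose output determines its input but hides it from small circuits. Throughout, $\la$ is large, $L=\lceil(\log\la)^2\rceil$, and $\KK$ is the field with $2^L$ elements, identified with $\ZZ_2^L$.

Let $G'$ consist of $L$ parallel copies of the generator of Fact~A, so that it stretches by $L$ bits. Let $x$ consist of a vector $x^*=(x_1,\dots,x_L)$, seeds $s_1,\dots,s_L$ for $G'$, and strings $U_1,\dots,U_L$ as long as its output. Define
\[
F(x)=\big(G'(s_i)+x_iU_i\big)_{i\in[L]}.
\]
Each output bit depends on at most six inputs. For uniform $x$, this function has two properties.
\begin{enumerate}
\item[(F1)] $F(x)$ determines $x^*$ except with negligible probability. Indeed, block $i$ is in the image of $G'$ if $x_i=0$, and is there with probability at most $2^{-L}$ if $x_i=1$.
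\item[(F2)] Given $F(x)$, small circuits have negligible advantage in distinguishing $x^*$ from an independent uniform vector. This follows on replacing each $G'(s_i)$ by a uniform string.
\end{enumerate}

For $\beta\in\KK$, put $F^\beta(x)=(F(x),x^*+\beta)$. After adding unused inputs, $F^\beta$ has exactly $S$ inputs and at most $S$ outputs, where $\la\le S\le\poly(\la)$. Its output $g$ has the form $F_g+\beta_g$. Here $F_g$ reads a nonempty set $D_g$ of at most six inputs, and $\beta_g$ is zero or a coordinate of $\beta$.

Set $\mu=S^{60}$ and $M=S^2L$, and choose an integer $R$ with
\begin{equation}\label{eq:eta}
\tfrac12S^{-2}\le\eta:=\Pr[\Poi(\mu)\ge R]\le S^{-2}.
\end{equation}
This is possible because each value of $\Poi(\mu)$ has probability at most $\mu^{-1/2}$. By Chebyshev's inequality, $R=(1+o(1))\mu$.

We now describe an idealized channel. It has a \emph{register} $v=(i,c)$ for each $i\in[S]$ and $c\in[M]$, which will be the $c$th attempt to choose the input $x_i$. Each register has a hidden uniform bit $\xi_v$ and two hidden uniform keys $\kappa_{v,0},\kappa_{v,1}\in\KK^R$.

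A \emph{job} specifies at most six distinct registers, a $\KK$-valued function $f$ of one bit for each of them, an offset $o\in\KK$, and a mean $m$. It produces $\Poi(m)$ independent \emph{speakers}. For each register $v$ of its job, a speaker chooses a uniform \emph{color} $a_v\in\ZZ_2$ and a \emph{row} $r_v\in\ZZ_2^R$, whose entries are independently one with probability $L/R$. It publishes its job, its rows, its \emph{relative colors} $a_v+\xi_v$, and the word
\begin{equation}\label{eq:word}
f\big((a_v)_v\big)+o+\sum_v r_v\cdot\kappa_{v,a_v}.
\end{equation}
The offsets are the input of this channel. Notice that a speaker uses the key of its color without disclosing the color.

\begin{proposition}\label{prop:speakers}
Take polynomially many jobs, such that the means of the jobs using any one register sum to at most $3\mu$. Then the idealized channel is realized with negligible error by a cell channel of quasi-polynomial size.
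\end{proposition}

\begin{proof}
We first replace the keys by messages that Theorem~\ref{thm:sample} can produce. Call a pair $(v,k)$ with $k\in[R]$ a \emph{room}, and say that a speaker visits it if entry $k$ of its row $r_v$ is one. Give each speaker a public uniform identity $h\in\ZZ_2^{9L}$. The number of visitors to a room is Poisson with mean at most $4L$. So, except with negligible probability, all rows have weight at most $2L$, each room has at most $8L$ visitors, and the identities in each room are linearly independent. Assume this from now on.

For each room it visits, a speaker chooses a uniform pad $\pi\in\KK$ and uniform matrices $\Xi,\Xi'$ with $9L$ columns. Let $a$ be its color in that register. Use Lemma~\ref{lem:pair} with $p=\ell=L$, and with coins $\Xi h'$ and $\Xi'h'$ for a variable identity $h'$. Let $\hat h'$ be the vector of all monomials of degree at most two in $h'$. Each coordinate of the two encodings can be written as
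\[
\Phi_1(a,\pi;\Xi h')=\phi\cdot\hat h',\qquad
\Phi_2(a,\pi;\Xi'h')=\phi'\cdot\hat h',
\]
where $\phi,\phi'$ have degree at most two in $(a,\pi,\Xi,\Xi')$. For each room and each coordinate, take a square matrix $K$ of fresh masks. The speaker publishes
\begin{equation}\label{eq:blom}
K\hat h+\phi,\qquad K^T\hat h+\phi'.
\end{equation}
In place of \eqref{eq:word}, it publishes $f+o+\sum\pi$, where the sum is over all the rooms it visits.

We claim that this realizes the idealized channel. Condition on the jobs, rows, identities and colors of all speakers. Index the visitors of one room by $j$ and $l$. Take the inner product of the first vector of $j$ in \eqref{eq:blom} with $\hat h_l$, and that of the second vector of $l$ with $\hat h_j$. In their sum $K$ cancels. Doing this for every coordinate gives
\begin{equation}\label{eq:pairs}
\Phi_1(a_j,\pi_j;\Xi_jh_l)+\Phi_2(a_l,\pi_l;\Xi'_lh_j)
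\end{equation}
for every ordered pair, including $j=l$. The vectors \eqref{eq:blom} are uniform subject to these values. To see this, change basis so that the independent vectors $\hat h_j$ become unit vectors. Then the masks in \eqref{eq:blom} are some columns of $K$ and the corresponding rows, and their only constraint is that they agree where they cross.

Since the identities are linearly independent, all coins in \eqref{eq:pairs} are independent and uniform. The relative colors already show which visitors have equal colors. So by Lemma~\ref{lem:pair}(a), up to negligible error, the data of the room determine, and can be sampled from, the sums $\pi_j+\pi_l$ with $a_j=a_l$.

These sums are equivalent to the values $\pi_j+\kappa_{v,a_j}(k)$ with hidden uniform keys: choose one uniform value for each relative color present and add the known sums. Adding all such values of one speaker to $f+o+\sum\pi$ gives \eqref{eq:word}. The values themselves are uniform and independent of all the words \eqref{eq:word}, because the pads are uniform. This proves the claim.

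It remains to produce the speakers. The \emph{type} of a speaker is its job, identity and rows. There are $2^{O(L^2)}$ types with rows of weight at most $2L$, and the numbers of speakers of different types are independent Poisson variables. For a fixed type, the rest of the message has the form $y+P(\rho)$. Here $y$ is linear in the offset and in the masks $\xi_v$ and $K$, the vector $\rho$ consists of the speaker's colors, pads and matrices, and $P$ has degree at most six. All lengths are $\poly(L)$.

For a type of mean $m'$, take $\lfloor m'/\theta\rfloor$ copies of the channel of Theorem~\ref{thm:sample} with $t=L^3$. The number of successful copies is within distance $(m'+1)\theta$ of $\Poi(m')$, and their positions among the copies are uniform. The realization errors sum to at most $m'2^{1-t}$. Since $\theta\le2^{-t}$, the total over all types is negligible.
\end{proof}

A key is learned or stays hidden according to how many speakers use it. This rests on a standard rank estimate for sparse matrices.

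\begin{lemma}\label{lem:rank}
Let $R\le m'\le2R$ and $m\le m'-L$. A binary $m\times m'$ matrix whose entries are independently one with probability $L/R$ has rank $m$, except with negligible probability.
\end{lemma}

\begin{proof}
A given set of $k\ge1$ rows sums to zero with probability
\[
\Big(\frac{1+(1-2L/R)^k}2\Big)^{m'}.
\]
For $k\le R/L$, this is at most $e^{-kL/3}$, and there are at most $(2R)^k$ sets. For $R/L<k\le m'/20$, it is at most $0.57^{m'}$, and there are at most $2^{0.3m'}$ sets in total. For $k>m'/20$, it is at most $2^{-m'}(1+e^{-L/10})^{m'}\le2^{1-m'}$, and there are at most $2^m$ sets. All three contributions are negligible.
\end{proof}

We now choose the jobs for an input $\beta\in\KK$. They depend on an integer $\sigma$ to be fixed shortly. For each output $g$ of $F^\beta$ and each tuple $c\in[M]^{D_g}$, put
\begin{equation}\label{eq:threshold}
t_{g,c}=\sum_{i\notin D_g}(M+1)+\sum_{i\in D_g}c_i-\sigma .
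\end{equation}
Take a uniform polynomial over $\KK$ of degree less than $t_{g,c}$, or the zero polynomial if $t_{g,c}\le0$. Its coefficients are fresh masks. Let $k_{g,c}$ be its constant term. Its values at distinct nonzero points, indexed by $(i,j)$ with $i\notin D_g$ and $j\in[M]$, are the \emph{shares} of $k_{g,c}$. Any $t_{g,c}$ shares determine $k_{g,c}$, and given fewer it is uniform \cite{Sha79}. There are three kinds of jobs.
\begin{itemize}
\item For each register, a \emph{voting job} on that register, with $f=o=0$ and mean $2\mu$.
\item For each $(g,c)$, a \emph{gate job} on the registers $(i,c_i)$, $i\in D_g$, with $f=F_g$, $o=\beta_g+k_{g,c}$ and mean $L$.
\item For each share $(i,j)$ of each $k_{g,c}$ and each $j'\le j$, a \emph{share job} on register $(i,j')$, with $f=0$, offset equal to that share, and mean $L$.
\end{itemize}
The offsets are linear in $\beta$ and the masks. The gate and share jobs have total mean at most $2S^2M^8L=2S^{18}L^9$, so Proposition~\ref{prop:speakers} applies.

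Call the published jobs, rows and relative colors the \emph{pattern}. It can be sampled efficiently and is independent of $\beta$ and of all masks and keys, including the bits $\xi_v$. Let $N_{v,b}$ be the number of voters in register $v$ with relative color $b$. These are independent $\Poi(\mu)$ variables. Call $(v,b)$ \emph{open} if $N_{v,b}\ge R$ and \emph{closed} otherwise. Let $c_i^*$ be the least $c$ for which register $(i,c)$ has an open color, or $M+1$ if there is none, and put
\[
C=\sum_{i\in[S]}c_i^*.
\]
The pattern is \emph{critical} if $C=\sigma$ and no register has two open colors.

By \eqref{eq:eta}, some $c_i^*$ equals $M+1$ with probability at most $S(1-\eta)^{2M}\le Se^{-L}$. Some register has two open colors with probability at most $SM\eta^2\le L/S$. Outside these events $C$ takes at most $SM=S^3L$ values. We can therefore fix $\sigma$ so that
\begin{equation}\label{eq:critical}
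\Pr[\text{critical}]\ge\gamma:=S^{-4}.
\end{equation}
Finally, call the pattern \emph{marginal} if $|N_{v,b}-R|\le2S^{19}$ for some $(v,b)$. Then
\begin{equation}\label{eq:marginal}
\Pr[\text{marginal}]\le 2SM(4S^{19}+1)\mu^{-1/2}\le S^{-7}.
\end{equation}

\begin{proposition}\label{prop:cases}
Outside a set of patterns of negligible probability, the following hold for each pattern that is not marginal.

(a) If $C\le\sigma$, the output determines $\beta$ except with negligible probability.

(b) If $C>\sigma$, the output can be sampled efficiently from the pattern without $\beta$.

(c) If the pattern is critical, the output can be sampled efficiently from the pattern and $F^\beta(x)$, for an independent uniform $x$.
\end{proposition}

\begin{proof}
Except with negligible probability, all $c_i^*$ are at most $M$, the gate and share jobs have at most $S^{19}$ speakers in total, and each of these jobs has a speaker for every tuple of relative colors. Assume this, and that the pattern is not marginal.

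An open color then has at least $R+L$ voters. By Lemma~\ref{lem:rank}, applied to the transpose, we may assume that their rows have rank $R$. So their words determine its key. A closed color is used by at most $R-L$ speakers of all jobs together, and we may assume that their rows are linearly independent. So their terms $r_v\cdot\kappa_{v,a_v}$ are independent and uniform.

Call a speaker \emph{audible} if all its colors are open. The words of the other speakers are uniform and independent of everything else that is published. Hence, given the pattern, the output determines the values $f+o$ of the audible speakers. It can also be sampled from these values, by choosing the open keys uniformly.

Let $b_i$ be the least open relative color of register $(i,c_i^*)$, and put $x_i=b_i+\xi_{(i,c_i^*)}$. Then $x$ is uniform given the pattern.

Share $(i,j)$ has an audible speaker exactly when $j\ge c_i^*$. So the number of audible shares of $k_{g,c}$ is $\sum_{i\notin D_g}(M+1-c_i^*)$. By \eqref{eq:threshold}, they determine $k_{g,c}$ if
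\begin{equation}\label{eq:select}
\sum_{i\in D_g}c_i+\sum_{i\notin D_g}c_i^*\le\sigma,
\end{equation}
and leave it uniform otherwise, independently for different $(g,c)$. Also, gate job $(g,c)$ can have an audible speaker only if $c_i\ge c_i^*$ for all $i\in D_g$.

For (a), take for each $g$ the tuple with $c_i=c_i^*$. It satisfies \eqref{eq:select}, and its speaker with relative colors $b_i$ reveals output $g$ of $F^\beta(x)$. By (F1), $F^\beta(x)$ determines $\beta$.

For (b), every gate job with an audible speaker violates \eqref{eq:select}. Its offset $\beta_g+k_{g,c}$ is therefore uniform given the audible shares. So we may run the channel with $\beta=0$.

For (c), no register has two open colors, so all audible speakers of one gate job have the same value. If $c_i=c_i^*$ for all $i\in D_g$, this value is output $g$ of $F^\beta(x)$ plus $k_{g,c}$. Every other gate job with an audible speaker violates \eqref{eq:select}, because $C=\sigma$. Its value is then an independent uniform element. Thus the audible shares and all audible gate values can be sampled from $F^\beta(x)$.
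\end{proof}

In the critical case, $\beta$ is determined but computationally hidden. One more threshold turns this event of probability $\gamma$ into a complete separation.

\begin{theorem}\label{thm:hide}
If a one-way function in NC exists, there is a cell channel of quasi-polynomial size with a one-bit input $b$ such that the output determines $b$ except with negligible probability, while small circuits have negligible advantage in distinguishing $b=0$ from $b=1$.
\end{theorem}

\begin{proof}
Let $p^*$ be a rational number within $S^{-7}$ of $\Pr[C\le\sigma]$. Put $m=S^9$ and $t^*=\lceil m(p^*-\gamma/2)\rceil\ge1$. Choose a uniform polynomial over $\KK$ with constant term $b$ and degree less than $t^*$. Send its values $\beta_1,\dots,\beta_m$ at distinct nonzero points through independent copies of the channel above. This is linear in $b$ and the masks. By Proposition~\ref{prop:speakers}, it suffices to analyze the idealized copies.

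Call a copy \emph{exposed} if its pattern is marginal, or has $C\le\sigma$ and is not critical. By \eqref{eq:critical} and \eqref{eq:marginal}, a copy is exposed with probability at most $p^*-3\gamma/4$. It falls under Proposition~\ref{prop:cases}(a) with probability at least $p^*-\gamma/4$. By Hoeffding's inequality, except with probability $2e^{-S/8}$, fewer than $t^*$ copies are exposed and at least $t^*$ fall under (a). The latter determine $b$.

For secrecy, sample all the patterns first. Generate each exposed copy from its $\beta_j$, and the others by Proposition~\ref{prop:cases}(b) and (c). A critical copy that is not exposed uses $\beta_j$ only through $(F(x),x^*+\beta_j)$, with a fresh $x$. By (F2) and a hybrid argument over the $m$ copies, we may replace each second component by a uniform vector, at negligible cost against small circuits. The result depends on fewer than $t^*$ of the $\beta_j$, and these are independent of $b$.
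\end{proof}

If the one-way function is explicit, this channel can be constructed deterministically in quasi-polynomial time. The numbers $R$, $\sigma$ and $p^*$ require only approximate Poisson tails and convolutions of distributions on $[M+1]$. The number $\theta$ is given by \eqref{eq:theta}, and an error of one in $\lfloor m'/\theta\rfloor$ is harmless.

\section{Decoding over the Depolarizing Channel}\label{sec:main}

We can now classify the hardness of \textsc{Average-Case QMEPD}. Recall that a decoding circuit may depend on the code in any way.

\begin{theorem}\label{thm:main}
Fix a rational $\alpha\in(0,1)$, and use the depolarizing channel of rate $\veps=n^{-\alpha}$ for codes of length $n$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a one-way function in NC, with quasi-polynomial security as in Definition~\ref{def:owf}.
\item[(ii)] For some $c>0$ and all large $n$, there is an $[[n,1,d]]$ CSS code with $d\ge n^c$ and $\Popt\ge1-2^{-n^c}$, such that every small circuit decodes these codes with success probability at most $1/2+n^{-\omega(1)}$.
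\item[(iii)] There are a constant $\delta>0$ and a stabilizer code of each large length $n$, such that every small circuit has success probability at most $\Popt-\delta$ for all large $n$.
\end{enumerate}
If the function in (i) is explicit, the check matrices in (ii) can be constructed deterministically in time $\poly(n)$. The implication from (iii) to (i) holds for every noise rate $\veps(n)$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). We first prove that (i) implies (ii).

\emph{The channel.} Let $T(\la)=2^{(\log\la)^{c_0}}$, with a constant $c_0\ge2$, bound the size of the channel of Theorem~\ref{thm:hide}, and also its construction time in the explicit case. Put $a=\min\{\alpha,1-\alpha\}/10$ and $r=\lfloor n^a\rfloor$. Let $\la$ be the largest integer with $T(\la)\le r$. Then $\la\le n$ and $n$ is quasi-polynomial in $\la$, so small circuits are the same for both parameters. Since $T\veps\le1/T$ is negligible in $\la$, Lemma~\ref{lem:poisson} gives a linear channel with both properties of Theorem~\ref{thm:hide}.

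Write the input bit $b$ as the sum of $\la$ bits that are otherwise uniform, and send each through a copy of this channel. The bit is still determined with error at most $1/16$. By Fact~B, the advantage of a small circuit is now less than $1/q(\la)$ for every quasi-polynomial $q$. Repeat this $r$ times with the same $b$. A majority vote fails with probability at most $2^r16^{-r/2}=2^{-r}$. By a hybrid argument, the advantage grows by a factor of at most $r$, so it is $n^{-\omega(1)}$.

We have obtained a linear channel \eqref{eq:linear} on $N\le3r^3/\veps=o(n)$ qubits, whose first component has length at most $r^3$. This component is uniform within its coset modulo the subspace $\{\Gamma(0,\xi)\}$, so we may pass to the quotient. There $\Gamma(1,0)$ is nonzero, since the output depends on $b$. Taking it as the first basis vector puts the output in the form
\begin{equation}\label{eq:normal}
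(b+B\cdot x,\ Ax,\ z),
\end{equation}
for a binary vector $B$ and an $m\times N$ binary matrix $A$ with $m<r^3$. For uniform $b$, the first entry is uniform and independent of $(x|z)$. Hence predicting $b$ from \eqref{eq:normal} is the same task as predicting $B\cdot x$ from $(Ax,z)$.

\emph{The code.} Take these $N$ qubits, with Pauli operators $X_i,Z_i$, and $m+1$ further qubits, with operators $X'_j,Z'_j$ for $0\le j\le m$. Use the generators
\begin{align*}
&X_i\,(X'_0)^{B_i}\prod_{j=1}^m(X'_j)^{A_{ji}}, && i\in[N],\\
&Z'_j\prod_{i=1}^NZ_i^{A_{ji}}, && j\in[m].
\end{align*}
They are independent. They commute, since generator $i$ of the first kind and generator $j$ of the second overlap on $2A_{ji}$ qubits. So they define a CSS code with one logical qubit, whose logical operators are
\[
\bar X=X'_0,\qquad \bar Z=Z'_0\prod_iZ_i^{B_i}.
\]
Suppose for now that the primed qubits are noiseless. An error $(x|z)$ then has syndrome $(z,Ax)$. It commutes with $\bar X$, and it anticommutes with $\bar Z$ exactly when $B\cdot x=1$. The syndrome and these two commutation relations specify its coset. Thus decoding is precisely the task of predicting $B\cdot x$ from $(Ax,z)$.

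To remove the supposition, encode each primed qubit in the $[[r^2,1,r]]$ Shor code \cite{Sho95}. This uses at most $r^5=o(n)$ qubits. The probability that some block has at least $r/2$ errors is at most $r^3(r^2\veps)^{r/2}\le2^{-r}$. Otherwise the syndromes of the blocks efficiently determine their errors up to stabilizers, and these errors can be subtracted. They are independent of $(x|z)$, so a predictor can also generate them by itself. Finally, bring the length up to $n$ with qubits that are each stabilized by $Z$. The resulting CSS code has $\Popt\ge1-2^{1-r}$, and small circuits succeed on it with probability at most $1/2+n^{-\omega(1)}$. In the explicit case, every step takes time $\poly(n)$.

\emph{The distance.} Let $u$ be a nontrivial logical operator on $d$ qubits, and fix a deterministic optimal decoder. If it succeeds on $e$, it fails on $e+u$. The probability of $e+u$ is at least $(\veps/3)^d$ times that of $e$. Hence
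\[
(\veps/3)^d\,\Popt\le1-\Popt\le2^{1-r},
\]
so $d=\Omega(r/\log n)$. This proves (ii) with $c=a/2$.

\emph{The converse.} Assume (iii), for any noise rate. Round $\veps/3$ down to $2\lceil\log_2n\rceil$ binary digits, which changes the error distribution by $O(1/n)$. Let $g$ map uniform coins to the syndrome of the error they sample. It uses only comparisons and parities, so it is in NC.

Suppose that a small circuit $\mathcal A$ achieves distance less than $\delta/4$ in Fact~C for infinitely many $n$. Given a syndrome, run $\mathcal A$ independently $n$ times, turn its outputs into errors, and return a vector from the most frequent coset. The expected sum of squared differences between the empirical frequencies and the coset probabilities under $\mathcal A$ is at most $1/n$. So the expected largest difference is at most $n^{-1/2}$. On average over the syndrome, the coset distribution under $\mathcal A$ is within $\delta/4$ of the true conditional distribution. This decoder therefore succeeds with probability at least
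\[
\Popt-\delta/2-2n^{-1/2}-O(1/n)
\]
for infinitely many $n$, contrary to (iii). So Fact~C applies to $g$ and gives (i).
\end{proof}

On the codes in (ii), a most likely coset is almost always the true one. Hence a small circuit solves QMEPD with probability at most $1/2+n^{-\omega(1)}$ over the syndromes produced by the channel.

The function in (i) need have nothing to do with codes. For example, we have

\begin{corollary}
Suppose that every small circuit factors the product of two random $\la$-bit primes with probability at most $1/2$ for all large $\la$. Then, for each rational $\alpha\in(0,1)$, a family of codes constructible in polynomial time satisfies Theorem~\ref{thm:main}(ii).
\end{corollary}

\begin{proof}
Multiplication of two $\la$-bit integers is in NC, and two random such integers are both prime with probability $\Omega(\la^{-2})$. So every small circuit fails to invert it with probability $\Omega(\la^{-2})$. By Yao's amplification \cite{Yao82}, polynomially many parallel copies form an explicit one-way function in NC.
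\end{proof}

We remark that the argument has a classical counterpart. If there are no $Y$ and $Z$ errors, the same construction works without flags. Consider the binary linear code $\{x:Ax=0\}$, padded to length $n$, over the binary symmetric channel of rate $n^{-\alpha}$. Under assumption (i), the message bit $B\cdot x$ of a uniform codeword can be recovered with error $2^{-n^{\Omega(1)}}$, but small circuits predict it with only negligible advantage. This concerns a single message bit. In the quantum code, all other ambiguities of the error are stabilizers, so degeneracy makes this one bit the entire decoding problem.

\section{Conclusion}\label{sec:concl}

At noise rate $n^{-\alpha}$ and against quasi-polynomial circuits, stabilizer codes that are hard to decode on typical depolarizing errors exist exactly when one-way functions in NC exist. The errors in question are corrected almost surely by the optimal decoder, and the code may be fixed and public. This gives the average-case hardness that the worst-case theorem of \cite{KL13} leaves open, under an assumption that is also necessary.

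Two questions remain. The quasi-polynomial size comes from Theorem~\ref{thm:sample} and from listing the types of speakers, and we do not know whether the equivalence holds with polynomial size. Lemma~\ref{lem:poisson} needs a vanishing noise rate, and we do not know whether general one-way functions in NC give hardness at a constant rate.

\end{document}
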